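# Second-Order Acceleration without an Identification Phase: Global Complexity of Subspace Cubic Newton Methods for Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function plus a possibly nonconvex, nonsmooth regularizer that is smooth on each sign pattern. For a method alternating proximal-gradient and subspace cubic Newton steps, Xia and Tao proved the complexity $\widehat K+\mathcal O(\varepsilon^{-3/2})$. The identification time $\widehat K$ is finite under a Kurdyka–Łojasiewicz (KL) assumption, but is not estimated. We remove $\widehat K$ by applying the same two steps to a slightly perturbed objective. If the restricted Hessians are uniformly Lipschitz, approximate second-order stationarity above a threshold of order $\sqrt\varepsilon$ is reached in $\mathcal O(\varepsilon^{-3/2}+s\log(1/\varepsilon))$ iterations in total, where $s$ is the sparsity of the output. No KL or nondegeneracy condition is used. For common sparsity penalties and a loss bounded below, the bound becomes $\mathcal O(\varepsilon^{-3/2})$, independently of the dimension. Below the threshold, dual feasibility holds to accuracy $\varepsilon$, whereas earlier subspace methods of this complexity attain $\varepsilon^{3/4}$. On bound-constrained problems the result is sharp: for the threshold $\varepsilon^\gamma$, $\gamma\in[1/2,1]$, the optimal exponent of alternating methods is $1+\gamma$, even with arbitrary subspace steps and in logarithmic dimension.

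**Keywords** Nonconvex composite optimization · Subspace cubic regularized Newton · Proximal gradient · Global complexity · Lower bound

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}F(x)=g(x)+h(x),\tag{1}
$$
in which $h$ is a $C^2$ function whose gradient is $L$-Lipschitz, $L>0$, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

The nonsmoothness of $g$ is described by finite sets $Z_1,\dots,Z_n\subset\mathbb R$ of *breakpoints*. A *cell* is a product of $n$ sets, the $i$th being either a point of $Z_i$ or a component of $\mathbb R\setminus Z_i$. The coordinates in $\mathcal I(x)=\{i:x_i\notin Z_i\}$ are called *free*. In sparse optimization $Z_i=\{0\}$, so the cells are the sign patterns and $\mathcal I(x)=\operatorname{supp}(x)$.

**Assumption 1.**

(i) The set $\operatorname{dom}g$ is a union of cells. On each of them, $g$ is $C^2$ in the free coordinates, $\partial^2_{ii}g\le L$ for every free $i$, and the restricted Hessian $\nabla^2_{\mathcal I}F$ is $M$-Lipschitz, $M>0$.

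(ii) $\underline F:=\inf F>-\infty$.

When $\nabla^2h$ is Lipschitz, part (i) covers the $\ell_0$, $\ell_1$, elastic net and log-sum penalties, as well as sign and cardinality constraints. Additional breakpoints give SCAD, MCP, capped $\ell_1$ and box constraints. Appendix A treats $\ell_1/\ell_2$, $\ell_1-\mu\ell_2$ and $\ell_q$.

For $g=0$, the cubic regularized Newton method [10] finds an approximate second-order stationary point in $\mathcal O(\varepsilon^{-3/2})$ iterations, and this order is optimal [4]. For nonsmooth $g$, it is attractive to take Newton steps only in the free coordinates and to let proximal-gradient steps change the cell. The Newton subproblems are then small and unconstrained.

### 1.1 Related works

Alternating schemes of this type are analyzed in [1, 12, 13], where second-order acceleration is established after the active manifold has been identified. Xia and Tao [14] select the subspace by thresholding and obtain identification without nondegeneracy, under a KL exponent. Their Theorem 7 gives the complexity
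$$
\widehat K+\mathcal O\big(\max\{\varepsilon_g^{-3/2},\varepsilon_H^{-3/2}\}\big)
$$
for reaching $\|\nabla_{\mathcal S}F\|\le\varepsilon_g$ and $\nabla^2_{\mathcal S}F\succeq-\sqrt{\varepsilon_H}I$ on the selected set $\mathcal S$. Here $\widehat K$ is the time needed to identify the support and accept unit steps. It depends on the tolerances through a damping parameter, and no bound on it is given. Xia, Tao and Yin [15] allow inexact steps and an unknown exponent, and again count iterations only after identification.

The closest global results are those of Xie and Wright [16] for bound constraints and Zhu [17] for $g=\lambda\|\cdot\|_1$. Both use the threshold $\sqrt\varepsilon$ and need $\mathcal O(\varepsilon^{-3/2})$ iterations. Both allow each coordinate below the threshold to violate dual feasibility by $\varepsilon^{3/4}$. As [17, Remark 2.2] explains, tightening this to $\varepsilon$ in that analysis gives $\mathcal O(\varepsilon^{-2})$.

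Other methods use more expensive steps. Cartis, Gould and Toint [5] obtain $\mathcal O(\varepsilon^{-3/2})$ with constrained cubic subproblems. The active-set method of [3] needs $\mathcal O(n\varepsilon^{-3/2})$ iterations if it leaves faces through such subproblems, and $\mathcal O(n\varepsilon^{-2})$ if it uses projected gradients. Interior-point methods [2, 7, 11] work in the full space and certify scaled conditions; the bound in [11] is $\widetilde{\mathcal O}(n\varepsilon^{-1/2}+\varepsilon^{-3/2})$.

On the negative side, [6] gives an exponential lower bound for the active-set method with polynomial objectives. Lower bounds of order $\varepsilon^{-2}$ in the projection and proximal oracle models appear in [18].

### 1.2 Motivation and contributions

A proximal-gradient step gains only the square of the violation it corrects. Existing analyses therefore wait until the support has settled, or tolerate violations of size $\varepsilon^{3/4}$. We ask:

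***Can proximal-gradient and subspace Newton steps achieve accuracy $\varepsilon$, both on and off the selected subspace, in $\mathcal O(\varepsilon^{-3/2})$ iterations counted from the start?***

Our results are the following.

- We replace $\widehat K$ by the number of free coordinates of the output times a logarithm (Theorem 1). The output satisfies the two restricted conditions of [14], and dual feasibility to accuracy $\varepsilon_g$ in the Euclidean norm. We need no KL property, coercivity or nondegeneracy. In exchange, the Hessian modulus, which is local in [14], is assumed uniform.
- For sparsity penalties and a loss bounded below, the additional term disappears (Theorem 2). For the $\ell_1$ penalty, this removes the slack $\varepsilon^{3/4}$ of [17] at the same order of iterations (Corollary 1).
- On box-constrained quadratics, the exponent $3/2$ and the threshold $\sqrt\varepsilon$ are optimal for alternating methods, whatever subspace step they use (Theorem 3).

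Scaled Newton steps on a logarithmic barrier go back to interior-point methods; see [7, 11]. Barriers truncated at a fixed distance are used in contact simulation [9], and the scales $\sqrt\varepsilon$ and $\varepsilon^{3/4}$ occur in [16, 17]. Our additional ingredient is a reward for each free coordinate, which lets the proximal step switch the barrier on and off.

**Organization.** Section 2 defines the stationarity notion, and Section 3 states the method. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminary

Norms are Euclidean or spectral, $[t]_+=\max\{t,0\}$, and $\sharp$ denotes cardinality. We write $F'(x;v)$ for the one-sided directional derivative, which may be $+\infty$. Put $d_i(x)=\operatorname{dist}(x_i,Z_i)$, with $d_i=\infty$ if $Z_i=\emptyset$. Let $\zeta$ be the least distance between two breakpoints of the same coordinate, with $\zeta=\infty$ if there is no such pair.

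For a threshold $0<\rho\le\zeta/2$, define
$$
\mathcal S(x)=\{i:d_i(x)\ge\rho\},\qquad \mathcal N(x)=\{i:0<d_i(x)<\rho\}.
$$
For $i\in\mathcal N(x)$, let $s_i=\operatorname{sign}(x_i-z)$, where $z$ is the nearest breakpoint.

**Definition 1.** A point $x\in\operatorname{dom}g$ is *$(\varepsilon_g,\varepsilon_H,\rho)$-stationary* if, with $\mathcal S=\mathcal S(x)$ and $\mathcal N=\mathcal N(x)$,

- (S1) $F'(x;\pm e_i)\ge0$ for all $i\notin\mathcal I(x)$;
- (S2) $\|\nabla_{\mathcal S}F(x)\|^2+\sum_{i\in\mathcal N}[-s_i\nabla_iF(x)]_+^2\le\varepsilon_g^2$;
- (S3) $\nabla^2_{\mathcal S}F(x)\succeq-\sqrt{\varepsilon_H}\,I$.

The conditions on $\mathcal S$ are those of [14], and they pass to every subset of $\mathcal S$. The others express dual feasibility: they limit the rate of descent obtained by moving the remaining coordinates away from their breakpoints.

**Lemma 1.** *Suppose Assumption 1 holds. Fix $x$, $z\in Z_i$ and $s\in\{\pm1\}$, and let $w(t)$ be $x$ with its $i$th entry replaced by $z+st$. If $w(t)\in\operatorname{dom}g$ for some $t\in(0,\rho]$, then $t\mapsto g(w(t))-Lt^2/2$ is finite and concave on $[0,\rho]$.*

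*Proof.* The points $w(t)$, $0<t\le\rho$, lie in one cell. Hence the function is concave on $(0,\rho]$ and has a limit smaller than $+\infty$ at $0$. Since $g$ is proper and lower semicontinuous, its value at $0$ is finite and at most this limit. Lowering an endpoint value preserves concavity. ∎

In particular, the derivatives in (S1) exist. We also use two standard facts.

**Proposition 1** ([10, Section 2]).

*(i) If $\nabla^2\Psi$ is $\sigma$-Lipschitz on a convex set containing $0$ and $u$, then*
$$
\|\nabla\Psi(u)-\nabla\Psi(0)-\nabla^2\Psi(0)u\|\le\tfrac\sigma2\|u\|^2,
$$
$$
\Psi(u)\le\Psi(0)+\langle\nabla\Psi(0),u\rangle+\tfrac12\langle\nabla^2\Psi(0)u,u\rangle+\tfrac\sigma6\|u\|^3 .
$$

*(ii) For symmetric $H$, every global minimizer $u$ of $\langle G,u\rangle+\frac12\langle Hu,u\rangle+\frac\sigma6\|u\|^3$ satisfies $(H+\nu I)u=-G$ and $H+\nu I\succeq0$, where $\nu=\sigma\|u\|/2$.*

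## 3 A Framework without an Identification Phase

Fix $\varepsilon_g,\varepsilon_H>0$, a stepsize $\alpha\in(0,1/L)$ and a threshold
$$
0<\rho\le\rho_*:=\min\big\{\sqrt{\varepsilon_g/M},\ \sqrt{\varepsilon_H}/M,\ \zeta/2\big\}.
$$
Set
$$
\delta=\min\{\varepsilon_g\rho,\sqrt{\varepsilon_H}\,\rho^2\},\qquad
\tau=\min\{\rho,\sqrt{\alpha\delta}\},\qquad
\kappa=2+\ln(\rho/\tau).\tag{2}
$$
Then $M\rho^3\le\delta$. If $\varepsilon_g$ and $\varepsilon_H$ are of order $\varepsilon$ and $\rho=\rho_*$, then $\rho$, $\delta$ and $\tau$ have orders $\varepsilon^{1/2}$, $\varepsilon^{3/2}$ and $\varepsilon^{3/4}$.

Let $\varphi(t)=-\ln t-\frac12(1-t)(3-t)$ for $0<t\le1$, and $\varphi(t)=0$ for $t\in[1,\infty]$. Define
$$
\psi(0)=0,\qquad \psi(d)=\delta\big(\varphi(d/\rho)-\kappa\big)\quad(d>0),
$$
$$
p(x)=\sum_{i=1}^n\psi(d_i(x)),\qquad P=F+p .
$$
Thus each free coordinate carries a truncated barrier and receives the reward $\kappa\delta$. The function $\psi$ is $C^2$ on $(0,\infty)$, with
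$$
\psi'(d)=-\frac{\delta}{d}\,[1-d/\rho]_+^2,\qquad \psi''(d)=\delta\,[d^{-2}-\rho^{-2}]_+ .\tag{3}
$$
Since $\rho\le\zeta/2$, the function $p$ is $C^2$ on every cell. From $[\ln(1/t)-\frac32]_+\le\varphi(t)\le[\ln(1/t)]_+$ we obtain
$$
\psi\ge-\kappa\delta,\qquad
\psi(d)\ge\delta\big(\ln(\tau/d)-\tfrac72\big)\ \ (d>0),\qquad
\psi(d)\le-2\delta\ \ (d\ge\tau).\tag{4}
$$

The proximal-gradient model of $P$ at $y$ is
$$
Q(x;y)=h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2\alpha}\|x-y\|^2+g(x)+p(x).
$$
Let $\mathcal W(y)$ consist of $y$ and the points obtained by replacing a single entry with $d_i(y)<\tau$ by $z$ or $z\pm\tau$, where $z$ is its nearest breakpoint.

> **Algorithm 1** (Subspace cubic Newton–proximal gradient method with a rewarded barrier)
>
> **Require:** the parameters above, and $y^0\in\operatorname{dom}g$ with $d_i(y^0)\notin(0,\tau)$ for all $i$.
>
> For $k=1,2,\dots$:
>
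> 1. **(Proximal-gradient step)** Find $x^k$ with $Q(x^k;y^{k-1})\le\min_{w\in\mathcal W(y^{k-1})}Q(w;y^{k-1})$.
> 2. **(Termination)** If $k\ge2$, $\|u^{k-1}\|\le1/30$ and $P(x^k)>P(y^{k-1})-\delta$, set $T=k-1$ and output $y^T$.
> 3. **(Subspace)** Let $\mathcal I^k=\mathcal I(x^k)$, $n_k=\sharp(\mathcal I^k)$ and $D_k=\operatorname{diag}(\min\{d_i(x^k),\rho\})_{i\in\mathcal I^k}$. Put $G^k=D_k\nabla_{\mathcal I^k}P(x^k)/\delta$ and $H^k=D_k\nabla^2_{\mathcal I^k}P(x^k)D_k/\delta$.
> 4. **(Cubic Newton step)** Compute
> $$u^k\in\arg\min_{u\in\mathbb R^{n_k}}\big\{\langle G^k,u\rangle+\tfrac12\langle H^ku,u\rangle+\tfrac{17}6\|u\|^3\big\}.$$
> Set $\beta_k=1/\max\{1,2\|u^k\|\}$ and $y^k=x^k+\beta_kD_ku^k$, changing only the entries in $\mathcal I^k$. If $n_k=0$, set $u^k=0$ and $y^k=x^k$.

The natural choice in Step 1 is the *exact step*
$$
x^k\in\operatorname{Prox}_{\alpha(g+p)}\big(y^{k-1}-\alpha\nabla h(y^{k-1})\big).
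$$
It exists because $Q(\cdot;y)$ is lower semicontinuous and coercive. For separable $g$ it splits into scalar problems. For any $g$, one may instead take the best of the at most $3n+1$ points of $\mathcal W(y^{k-1})$, which requires only $\nabla h(y^{k-1})$ and values of $g$.

The condition on $y^0$ holds for any fixed starting point once the tolerances are small. Otherwise, by Lemma 1, each offending entry can be moved to distance $0$ or $\tau$ from its breakpoint, raising $F$ by at most $L\tau^2\le\delta$.

The reward makes any violation of (S1), however small, worth a decrease of $\delta$. The barrier prevents the Newton step from being cut short at a breakpoint. A coordinate that ceases to be free returns its reward, so only the final free set enters the iteration count.

## 4 Convergence Analysis

Assumption 1 holds throughout this section.

### 4.1 Descent property

The descent lemma gives $P(x)\le Q(x;y)$, and $Q(y;y)=P(y)$. Hence
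$$
P(x^k)\le\min_{w\in\mathcal W(y^{k-1})}Q(w;y^{k-1})\le P(y^{k-1}).\tag{5}
$$

**Lemma 2.** *Let $x,y\in\operatorname{dom}g$.*

*(i) If $0<d_i(x)\le\tau/250$ for some $i$, then $Q(w;y)\le Q(x;y)-\delta$ for some $w\in\mathcal W(x)$.*

*(ii) If (S1) fails at $y$, then $Q(w;y)\le P(y)-\delta$ for some $w\in\mathcal W(y)$.*

*Proof.* (i) Let $d=d_i(x)$, and take $w(t)$ as in Lemma 1 with $w(d)=x$. Put $q(t)=Q(w(t);y)-p(w(t))$. Since $L<1/\alpha$, Lemma 1 shows that $q(t)-(t-d)^2/\alpha$ is concave on $[0,\tau]$. Hence some endpoint $t\in\{0,\tau\}$ satisfies
$$
q(t)\le q(d)+\tau^2/\alpha\le q(d)+\delta .
$$
By (4), $\psi(t)\le0$ and $\psi(d)\ge(\ln250-\frac72)\delta\ge2\delta$. So $w=w(t)$ works.

(ii) Suppose $d_i(y)=0$ and $F'(y;se_i)<0$. Put $w(t)=y+tse_i$ and define $q$ as before. Lemma 1 applies, so $q(t)-t^2/\alpha$ is concave on $[0,\tau]$. Its right derivative at $0$ is $F'(y;se_i)<0$, whence $q(\tau)\le q(0)+\delta$. Since $\psi(\tau)\le-2\delta$, the point $w(\tau)$ works. ∎

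The Newton step either gives a comparable decrease or certifies the remaining conditions.

**Lemma 3.** *The points $x^k$ and $y^k$ lie in the same cell, and $P(y^k)\le P(x^k)$. Moreover:*

*(i) If $\|u^k\|>1/30$, then $P(y^k)\le P(x^k)-\delta/20000$.*

*(ii) If $\|u^k\|\le1/30$, then $y^k$ satisfies (S2) and (S3), and $d_i(y^k)|\nabla_iF(y^k)|\le1.02\,\delta$ for all $i\in\mathcal N(y^k)$.*

*Proof.* We drop the index $k$ and write $D_i$ for the diagonal entries of $D$. For $\|v\|\le1/2$ and free $i$,
$$
d_i(x+Dv)\ge d_i(x)-D_i/2\ge D_i/2 .
$$
These points therefore lie in the cell of $x$. Define $\Psi(v)=P(x+Dv)/\delta$, so that $\nabla\Psi(0)=G$ and $\nabla^2\Psi(0)=H$.

The contribution of $F$ to $\nabla^2\Psi$ has Lipschitz constant at most $M\rho^3/\delta\le1$. By (3), the contribution of $p$ is diagonal, with entries $[t_i(v)^{-2}-D_i^2/\rho^2]_+$, where $t_i(v)=d_i(x+Dv)/D_i$. Such an entry vanishes if $Z_i=\emptyset$. Otherwise $t_i$ is 1-Lipschitz and at least $1/2$, and $t^{-2}$ is 16-Lipschitz on $[1/2,\infty)$. Thus $\nabla^2\Psi$ is 17-Lipschitz on $\{\|v\|\le1/2\}$.

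Since $\|\beta u\|\le1/2$, Proposition 1 with $\nu=17\|u\|/2$ gives
$$
\begin{aligned}
\Psi(\beta u)-\Psi(0)
&\le-\big(\beta-\tfrac{\beta^2}2\big)\langle(H+\nu I)u,u\rangle-\tfrac{17}4\beta^2\|u\|^3+\tfrac{17}6\beta^3\|u\|^3\\
&\le-\tfrac{17}{12}\|\beta u\|^3 .
\end{aligned}
$$
This proves monotonicity. It also proves (i), because $\|\beta u\|=\min\{\|u\|,1/2\}$ and $17/(12\cdot30^3)>1/20000$.

In case (ii) we have $\beta=1$, and Proposition 1 yields
$$
\|\nabla\Psi(u)\|\le17\|u\|^2\le\tfrac{17}{900},\qquad
\nabla^2\Psi(u)\succeq-\tfrac{51}2\|u\|I\succeq-0.85\,I .
$$
From now on, all quantities are evaluated at $y$. Let $m_i=\min\{d_i,\rho\}$. Then $m_i\le D_i+D_i|u_i|\le\frac{31}{30}D_i$, so
$$
\Big(\sum_{i\in\mathcal I}m_i^2(\nabla_iP)^2\Big)^{1/2}\le\frac{31}{30}\cdot\frac{17}{900}\,\delta\le\frac\delta{50}.\tag{6}
$$
By (3), $\nabla_iF=\nabla_iP$ on $\mathcal S$, and
$$
s_i\nabla_iF=s_i\nabla_iP+\frac\delta{d_i}(1-d_i/\rho)^2\qquad(i\in\mathcal N).\tag{7}
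$$

If $d_i<\rho/2$, the last term exceeds $\delta/(4d_i)$, while $|\nabla_iP|\le\delta/(50d_i)$ by (6). Such an index contributes nothing to (S2). Every other free index has $m_i\ge\rho/2$ and contributes at most $(\nabla_iP)^2$. By (6), the left side of (S2) is at most $(\delta/(25\rho))^2\le\varepsilon_g^2$. Relations (6) and (7) also give $d_i|\nabla_iF|\le1.02\,\delta$ on $\mathcal N$.

On $\mathcal S$, the second derivatives of $p$ vanish and $D_i\ge\frac{30}{31}\rho$. Taking the principal submatrix of $\nabla^2\Psi(u)$ indexed by $\mathcal S$, we find
$$
\nabla^2_{\mathcal S}F\succeq-0.85\,\big(\tfrac{31}{30}\big)^2\frac{\delta}{\rho^2}I\succeq-\sqrt{\varepsilon_H}\,I .\qquad∎
$$

### 4.2 Global complexity

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Delta=F(y^0)-\underline F$. Then Algorithm 1 terminates, and*
$$
T\le1+20000\Big(\frac\Delta\delta+\kappa\,n_T\Big),\tag{8}
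$$
*where $n_T\le n$ is the number of free coordinates of $y^T$. The point $y^T$ is $(\varepsilon_g,\varepsilon_H,\rho)$-stationary. All its free coordinates satisfy $d_i(y^T)>\tau/250$, and*
$$
|\nabla_iF(y^T)|\le\frac{1.02\,\delta}{d_i(y^T)}\le\frac{255\,\delta}\tau\qquad(i\in\mathcal N(y^T)).\tag{9}
$$
*In particular, if $\rho=\rho_*<\zeta/2$ and $\alpha=1/(2L)$, then, with an absolute constant,*
$$
T=\mathcal O\Big(1+\Delta\max\big\{\sqrt M\,\varepsilon_g^{-3/2},\,M^2\varepsilon_H^{-3/2}\big\}+n_T\ln\big(2+\tfrac{L}{M\rho}\big)\Big).
$$

*Proof.* By (5) and Lemma 3, $P$ is nonincreasing along $y^0,x^1,y^1,x^2,\dots$. Suppose the algorithm does not stop at iteration $k+1$, where $k\ge1$. Then either $\|u^k\|>1/30$ or $P(x^{k+1})\le P(y^k)-\delta$. In both cases
$$
P(x^{k+1})\le P(x^k)-\delta/20000 .
$$
Since $P\ge\underline F-n\kappa\delta$, the algorithm terminates. The condition on $y^0$ and (4) give $P(y^0)\le F(y^0)$. Summing over $k=1,\dots,T-1$, we obtain
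$$
(T-1)\,\delta/20000\le F(y^0)-P(y^T).\tag{10}
$$
Now (8) follows from $P(y^T)\ge\underline F-\kappa\delta n_T$.

At termination, (5) shows that $Q(w;y^T)>P(y^T)-\delta$ for all $w\in\mathcal W(y^T)$. By Lemma 2 with $x=y=y^T$, condition (S1) holds and every free coordinate has $d_i(y^T)>\tau/250$. Lemma 3(ii) gives (S2), (S3) and (9).

Finally, if $\rho=\rho_*<\zeta/2$, then
$$
\delta=M\rho^3=\min\{\varepsilon_g^{3/2}/\sqrt M,\ \varepsilon_H^{3/2}/M^2\},\qquad
\kappa=2+\tfrac12\big[\ln\tfrac1{\alpha M\rho}\big]_+ .
$$
Substituting these into (8) completes the proof. ∎

## 5 Dimension-Free Complexity via Sparsity

The nonzero entries of the output have size at least of order $\varepsilon^{3/4}$. A sparsity penalty charges such an entry much more than its reward, which is of order $\varepsilon^{3/2}\log(1/\varepsilon)$. This removes the last term of (8).

**Assumption 2.** $Z_i=\{0\}$ for all $i$, and there are $F_0\in\mathbb R$ and $\lambda>0$ such that $F(x)\ge F_0+\lambda\sum_i\min\{|x_i|,1\}$ for all $x$.

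Suppose $h$ is bounded below and $g(x)=\sum_i\chi(|x_i|)$, where $\chi$ is concave and nondecreasing with $\chi(0)=0<\chi(1)$. Then the inequality holds with $F_0=\inf h$ and $\lambda=\chi(1)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\Delta_0=F(y^0)-F_0$. If*
$$
\tau\le1\quad\text{and}\quad500\,\kappa\delta\le\lambda\tau,\tag{11}
$$
*then*
$$
T\le1+20000\,\frac{\Delta_0}\delta,\qquad n_T\le\frac{500\,\Delta_0}{\lambda\tau}.
$$
*With exact proximal steps, the second bound holds for every $n_k$. For $\rho=\rho_*$, condition (11) holds whenever $\rho_*$ is below a constant depending only on $\lambda$, $\alpha$ and $M$, and then*
$$
T\le1+20000\,\Delta_0\max\big\{\sqrt M\,\varepsilon_g^{-3/2},\,M^2\varepsilon_H^{-3/2}\big\}.
$$

*Proof.* If all nonzero entries of $x$ exceed $\tau/250$ in magnitude, then
$$
P(x)\ge F_0+\Big(\frac{\lambda\tau}{250}-\kappa\delta\Big)\|x\|_0\ge F_0+\frac{\lambda\tau}{500}\|x\|_0 .
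$$
This applies to $y^T$ by Theorem 1, and to an exact proximal point $x^k$ by Lemma 2(i). The bounds follow from (10) and from $P\le F(y^0)$ along the iterates.

For $\rho=\rho_*\le1/(\alpha M)$ we have $\delta=M\rho^3$ and $\tau=\sqrt{\alpha M\rho^3}$. Hence
$$
\frac{\kappa\delta}\tau=\Big(2+\tfrac12\ln\frac1{\alpha M\rho}\Big)\sqrt{M\rho^3/\alpha}.
$$
Both this quantity and $\tau$ tend to zero with $\rho$. ∎

With exact proximal steps and tolerances of order $\varepsilon$, every Newton subproblem therefore has dimension $\mathcal O(\varepsilon^{-3/4})$, whatever the value of $n$.

**Corollary 1.** *Let $g=\lambda\|\cdot\|_1$, and let $h$ be bounded below with $M$-Lipschitz Hessian. Take*
$$
\alpha=\tfrac1{2L},\quad\varepsilon_g=\varepsilon,\quad\varepsilon_H=\tfrac\varepsilon4,\quad\rho=c\sqrt\varepsilon,\quad c=\min\{1,\tfrac1{2M},\tfrac1{6L}\}.
$$
*There is $\varepsilon_0=\varepsilon_0(\lambda,L,M)\in(0,1]$ such that, for $\varepsilon\le\varepsilon_0$,*
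$$
T\le1+40000\,c^{-2}\,(F(y^0)-\inf h)\,\varepsilon^{-3/2},
$$
*and the output $y$ satisfies*
$$
\sum_{|y_i|>\sqrt\varepsilon}\big(\nabla_ih(y)+\lambda\operatorname{sign}y_i\big)^2+\sum_{|y_i|\le\sqrt\varepsilon}\big[|\nabla_ih(y)|-\lambda\big]_+^2\le\varepsilon^2\tag{12}
$$
*and $E\nabla^2h(y)E\succeq-\sqrt\varepsilon I$. Here $E$ is diagonal, with $E_{ii}=1$ if $|y_i|>\sqrt\varepsilon$ and $E_{ii}=y_i$ otherwise.*

*Proof.* We have $\rho\le\rho_*$ and $\delta=c^2\varepsilon^{3/2}/2$. Also $\kappa\delta/\tau=\mathcal O(\varepsilon^{3/4}\ln(1/\varepsilon))$, so (11) holds for small $\varepsilon$ and Theorem 2 bounds $T$.

If $y_i=0$, then (S1) gives $|\nabla_ih|\le\lambda$. If $i\in\mathcal N$, then (9) and (11) give $|\nabla_iF|\le\lambda$, so $|\nabla_ih|-\lambda=-s_i\nabla_iF$. If $i\in\mathcal S$, then $|\nabla_ih|-\lambda\le|\nabla_iF|$. Thus (12) follows from (S2).

Split $E=E_1+E_2$ according to $\mathcal S$ and its complement. Then $\|E_1\|\le1$ and $\|E_2\|\le\rho\le1$. By (S3),
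$$
E\nabla^2h(y)E\succeq-(\sqrt\varepsilon/2+3L\rho)I\succeq-\sqrt\varepsilon I.\qquad∎
$$

The weak second-order points of [17, Definitions 2.3 and 2.4] are defined by the same two conditions, with $\lambda+\varepsilon^{3/4}$ in place of $\lambda$ in the second sum of (12).

## 6 Optimality of the Threshold

In this section $g$ is the indicator of a box $\prod_i[0,b_i]$, $Z_i=\{0,b_i\}$, and $h$ is quadratic with $L=\|\nabla^2h\|$. Conditions (S1) and (S2) with $\varepsilon_g=\varepsilon$ imply, for every $i$,
$$
x_i>\rho\ \Rightarrow\ \nabla_ih(x)\le\varepsilon,\qquad
x_i<b_i-\rho\ \Rightarrow\ \nabla_ih(x)\ge-\varepsilon .\tag{13}
$$
So does $\operatorname{dist}(0,\partial F(x))\le\varepsilon$. We bound from below the time needed to reach (13).

**Definition 2.** Let $\omega\ge1$. A sequence $y^0=0,y^1,\dots$ in the box is *$\omega$-alternating* if for each $k\ge1$ there is $\alpha_k\ge1/(\omega L)$ such that $z^k=y^{k-1}-\alpha_k\nabla h(y^{k-1})$ satisfies
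$$
z_i^k\le-\omega\rho\ \Rightarrow\ y_i^k=0,\qquad z_i^k\ge b_i+\omega\rho\ \Rightarrow\ y^k_i=b_i .
$$

This includes a projected-gradient step followed by any feasible change of the free coordinates, even global minimization over the face. No descent is required, and the method may know $h$ completely.

**Lemma 4.** *If $L\ge\varepsilon_g/\rho$, then Algorithm 1 with $y^0=0$, $\alpha=1/(2L)$ and exact proximal steps generates a 13-alternating sequence.*

*Proof.* Here $\alpha\delta\le\rho^2$, so $\tau^2=\alpha\delta$. Let $z\le-13\rho$ and $0<t\le b_i$. Then
$$
\frac{(t-z)^2-z^2}{2\alpha}>\frac{13\tau t}\alpha=\frac{13\,\delta t}\tau .
$$
If $t=b_i$, the $i$th term of $p$ is zero. Otherwise, by (4), it is at least $-\delta(\ln(t/\tau)+\frac72)\ge-e^{5/2}\delta t/\tau$. Since $e^{5/2}<13$, the scalar proximal problem has the unique solution $0$. The Newton step leaves this entry unchanged. The upper bound is symmetric. ∎

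**Theorem 3.** *For every $\eta\in(0,1)$ and $\omega\ge1$ there is a constant $C$ with the following property. Let $\varepsilon,\rho,\Delta>0$ and $N:=\Delta/(\varepsilon\rho)\ge C$. Then there is a box-constrained quadratic problem with*
$$
n\le C\ln N,\qquad b_i\ge2\rho,\qquad\varepsilon/\rho\le L\le5\varepsilon/\rho,\qquad F(0)-\underline F\le\Delta,
$$
*on which no $\omega$-alternating sequence satisfies (13) at an index $k<N^{1-\eta}/C$.*

The instance is a recursive counter in the tradition of [8], and each of its digits is a chain in the spirit of [4]. Replacing $h$ by $\varepsilon\rho\,h(\cdot/\rho)$ and scaling the box reduces the theorem to $\varepsilon=\rho=1$, which we assume in its proof.

### 6.1 Construction

Fix a multiple $m\ge4096$ of 32 with $(4m)^\eta\ge64$, and set
$$
\Gamma=100\omega^2,\qquad\theta=\frac1{50\omega\sqrt m},\qquad a_j=\frac{10\Gamma}\theta(2\sqrt m)^{j-1}.
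$$
There are $\ell$ levels. Level $j$ has variables $x_{j,1},\dots,x_{j,m}\in[0,a_j]$. Write $\xi_{j,i}=x_{j,i}/a_j$, with $\xi_{j,i}=1$ for $i\le0$ and $\xi_{j,i}=0$ for $i>m$. Let $\mu_j=\frac1m\sum_{i=1}^m\xi_{j,i}$. Put $v_{1,i}=\Gamma$ and, for $j\ge2$,
$$
v_{j,i}=\begin{cases}
\Gamma(4\mu_{j-1}-3),&i\equiv1,\\
\Gamma+\theta a_j(1-\mu_{j-1}),&i\equiv2,\\
\Gamma(1-4\mu_{j-1}),&i\equiv3,\\
\Gamma+\theta a_j\mu_{j-1},&i\equiv0.
\end{cases}
$$
All congruences are modulo 4. Define the quadratic
$$
h(x)=\sum_{j=1}^\ell\sum_{i=1}^m x_{j,i}\big(a_j(2-\xi_{j,i-1}-\xi_{j,i-2})-v_{j,i}\big).
$$
Each level fills from left to right. Its odd coordinates wait alternately for the level below to be mostly full and mostly empty. Its even coordinates switch on and off a force that empties the level below.

Differentiation gives
$$
\nabla_{j,i}h=a_jw_{j,i}-v_{j,i}+f_j,\qquad
w_{j,i}=2-\xi_{j,i-2}-\xi_{j,i-1}-\xi_{j,i+1}-\xi_{j,i+2}.\tag{14}
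$$
Here $f_\ell=0$ and, for $j<\ell$,
$$
f_j=4\theta a_jR_{j+1}-\frac{8\Gamma}{\sqrt m}R'_{j+1},
$$
where
$$
R_j=\sum_{i\equiv2}(\xi_{j,i}-\xi_{j,i+2}),\qquad R'_j=\sum_{i\equiv1}(\xi_{j,i}-\xi_{j,i+2}),
$$
with sums over $1\le i\le m$.

The Hessian is block tridiagonal. Its diagonal blocks have entries $-1$ at offsets $\pm1,\pm2$ and zeros elsewhere. Its off-diagonal blocks have entries of magnitude at most $2\theta/\sqrt m$, hence norm at most $2\theta\sqrt m\le1/25$. Therefore $1\le L\le5$. On the box we have $-3\Gamma\le v_{j,i}\le\Gamma+\theta a_j\le2\theta a_j$, so
$$
h(0)-\min h\le2\theta m\sum_{j=1}^\ell a_j^2\le a_1^2(4m)^\ell .\tag{15}
$$

We say that level $j$ has *position* $r\in\{0,\dots,m-2\}$ if $\xi_{j,i}=1$ for $i\le r$ and $\xi_{j,i}=0$ for $i\ge r+3$. A point is *ordered* if every level has a position.

At an ordered point, the differences $\xi_{j,i}-\xi_{j,i+2}$ are nonnegative. They sum to 1 over the even integers $i$, and also over the odd integers. Thus $R_j,R_j'\in[0,1]$, and
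$$
f_j\ge-\Gamma/8,\qquad|\nabla_{j,i}h-a_jw_{j,i}|\le5\theta a_j .\tag{16}
$$

### 6.2 Lower bound

**Lemma 5.** *Every $\omega$-alternating sequence consists of ordered points. Positions $r_j(k)$ of $y^k$ can be chosen with $r_j(0)=0$ and $|r_j(k+1)-r_j(k)|\le1$, so that the following holds. If $j\ge2$ and $r_j(k+1)=r_j(k)+1$, then*
$$
r_j(k)\equiv0\ \Rightarrow\ r_{j-1}(k)\le3m/8,\qquad r_j(k)\equiv2\ \Rightarrow\ r_{j-1}(k)\ge5m/8 .
$$

*Proof.* All stepsizes are at least $1/(5\omega)$. Consider a coordinate at distance $t$ from one of its bounds. If the negative gradient points toward that bound with magnitude at least $5\omega(t+\omega)$, the coordinate equals that bound in the next iterate. Note that $5\omega^2=\Gamma/20\le\theta a_j$. By (16), at an ordered point a coordinate at $0$ stays there if $w_{j,i}\ge6\theta$, and a coordinate at $a_j$ stays there if $w_{j,i}\le-6\theta$.

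Suppose $y^k$ is ordered. Fix a level $j$, omit its index from $\xi$ and $w$, and put $r=r_j(k)$ and $\sigma=\xi_{r+1}+\xi_{r+2}$. Then
$$
w_i\le-1\ \ (i<r),\qquad w_r=-\sigma,\qquad w_{r+3}=2-\sigma,\qquad w_i\ge1\ \ (i>r+3).
$$
Only the coordinates $r,\dots,r+3$ can therefore move. If neither $r$ nor $r+3$ moves, we keep the position $r$.

If coordinate $r+3$ moves, then $\sigma>2-6\theta$, so coordinate $r$ stays. Coordinate $r+1$ is within $6\theta a_j$ of $a_j$, and $w_{r+1}=-\xi_{r+2}<-1+6\theta$. Hence
$$
-\nabla_{j,r+1}h\ge(1-11\theta)a_j\ge5\omega(6\theta a_j+\omega).
$$
This coordinate equals $a_j$ in $y^{k+1}$, and we take the position $r+1$.

If coordinate $r$ moves, then $\sigma<6\theta$, so coordinate $r+3$ stays. Now $\xi_{r+2}<6\theta$ and $w_{r+2}=1-\xi_{r+1}>1-6\theta$. The same estimate sends coordinate $r+2$ to $0$, and we take the position $r-1$.

Finally, an increase of the position requires $\nabla_{j,r+3}h<\Gamma/20$. Since $w_{r+3}\ge0$ and $f_j\ge-\Gamma/8$, this forces $v_{j,r+3}>-\Gamma/4$. Thus $\mu_{j-1}<5/16$ if $r\equiv0$, and $\mu_{j-1}>11/16$ if $r\equiv2$. The claim follows from $r_{j-1}(k)\le m\mu_{j-1}\le r_{j-1}(k)+2$. ∎

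The next lemma excludes approximately stationary points along the way.

**Lemma 6.** *If an ordered point $x$ satisfies (13), then the only position of level $\ell$ is $m-2$.*

*Proof.* Call level $j$ *empty* if all $x_{j,i}\le1$, and *full* if all $x_{j,i}\ge a_j-1$.

(a) *If $j<\ell$ and $R_{j+1}\ge1/2$, then level $j$ is empty.* Otherwise take the last $i$ with $x_{j,i}>1$. Then $a_jw_{j,i}\ge-2$, and
$$
\nabla_{j,i}h\ge-2-(\Gamma+\theta a_j)+2\theta a_j-\Gamma/8>1,
$$
contrary to (13).

(b) *If $f_j\le\Gamma/4$, then level $j$ is full.* We use induction on $j$. Suppose level $j$ is not full, and take the first $i$ with $x_{j,i}<a_j-1$. Then $a_jw_{j,i}\le2-a_j\xi_{j,i+1}$. By (13) and (14),
$$
a_j\xi_{j,i+1}+v_{j,i}\le3+\Gamma/4<\Gamma/2 .\tag{17}
$$
This is impossible if $j=1$ or $i$ is even, since then $v_{j,i}\ge\Gamma$. So $j\ge2$ and $i$ is odd. From (17) we get $a_j\xi_{j,i+1}\le4\Gamma$, and hence
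$$
\xi_{j,i-1}-\xi_{j,i+1}\ge1-5\Gamma/a_j\ge1/2 .
$$

If $i\equiv3$, this difference is a term of $R_j$. By (a), level $j-1$ is empty, so $\mu_{j-1}\le1/8$.

If $i\equiv1$, it is an even-indexed difference that does not occur in $R_j$. Then $R_j\le5\Gamma/a_j$ and $f_{j-1}\le20\theta\Gamma\le\Gamma/4$. By induction level $j-1$ is full, so $\mu_{j-1}\ge7/8$.

In both cases $v_{j,i}\ge\Gamma/2$, contrary to (17). This proves (b).

Since $f_\ell=0$, level $\ell$ is full. In particular $\xi_{\ell,m}>0$, which forces the position $m-2$. ∎

*Proof of Theorem 3.* We claim that
$$
k<k',\quad r_j(k)\le3m/8,\quad r_j(k')\ge5m/8\quad\Longrightarrow\quad k'-k\ge(m/16)^j .
$$
For $j=1$, this holds because positions change by at most one per step.

Let $j\ge2$. For each integer $r\in[3m/8,5m/8)$, let $t_r$ be the first $t\ge k$ with $r_j(t+1)>r$. Then $r_j(t_r)=r$, and the times $t_r\in[k,k')$ increase with $r$. For $r\equiv0$, Lemma 5 gives $r_{j-1}(t_r)\le3m/8$ and $r_{j-1}(t_{r+2})\ge5m/8$. By induction, $t_{r+2}-t_r\ge(m/16)^{j-1}$. There are $m/16$ such disjoint intervals, which proves the claim.

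Set $C=4ma_1^2$, and let $\ell\ge1$ be the largest integer with $a_1^2(4m)^\ell\le N$. Then $n=m\ell\le C\ln N$, and (15) bounds the initial gap. If $y^k$ satisfies (13), Lemma 6 and the claim give
$$
k\ge(m/16)^\ell\ge(4m)^{(1-\eta)\ell}\ge(N/C)^{1-\eta}\ge N^{1-\eta}/C.\qquad∎
$$

**Corollary 2.** *Let $\gamma\in[1/2,1]$, $\rho=\varepsilon^\gamma$ and $\varepsilon\le1/2$. Consider box-constrained quadratics with $b_i\ge2\rho$, $\varepsilon/\rho\le L\le5$ and $F(0)-\underline F\le1$.*

*(i) Algorithm 1 generates a 13-alternating sequence that reaches (S1) and (S2), with $\varepsilon_g=\varepsilon$, in $\mathcal O(\varepsilon^{-1-\gamma}+n\ln(1/\varepsilon))$ iterations.*

*(ii) For fixed $\omega$ and $c<1+\gamma$, no method generating $\omega$-alternating sequences reaches these conditions within $\operatorname{poly}(n)\,\varepsilon^{-c}$ iterations on all such problems.*

*Proof.* For (i), apply Theorem 1 and Lemma 4 with $M=1$ and $\varepsilon_H=(\varepsilon/\rho)^2$, so that $\delta=\varepsilon\rho$. For (ii), apply Theorem 3 with $(1+\gamma)(1-\eta)>c$. ∎

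Thus $\gamma=1/2$ is the largest threshold exponent compatible with the complexity $\varepsilon^{-3/2}$. Taking $\rho=\varepsilon$ in Theorem 3 also shows that alternating methods need $\varepsilon^{-2+o(1)}$ iterations to reach $\operatorname{dist}(0,\partial F)\le\varepsilon$ in the worst case.

## 7 Conclusions

A truncated barrier and a reward for free coordinates turn the local complexity of the subspace cubic Newton–proximal gradient scheme into a global one. The resulting bound contains no identification time, certifies dual feasibility to full accuracy, and is dimension-free for common sparsity penalties.

The algorithm uses $L$, $M$ and the tolerances as inputs and stops after finitely many steps, so we make no claim about identifying the support of a limit point. Its constants are not optimized, and we have not tested it numerically. The lower bound concerns alternating methods and uses two breakpoints per coordinate. We do not know whether an analogous bound holds for $Z_i=\{0\}$, or whether the term $\kappa n_T$ in (8) is necessary without Assumption 2.

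## Appendix A Regularizers with a Locally Lipschitz Restricted Hessian

**Proposition 2.** *Let $\nabla^2h$ be Lipschitz, $F$ bounded below, $Z_i=\{0\}$ and $\rho=\rho_*$. In each case below, there are constants $L$ and $M$, independent of the tolerances, for which Theorem 1 holds at all sufficiently small tolerances.*

*(i) $g=\lambda\|\cdot\|_1/\|\cdot\|$ with $g(0)=\lambda$, or $g=\lambda(\|\cdot\|_1-\mu\|\cdot\|)$; and $F(y^0)<F(0)$.*

*(ii) $g(x)=\lambda\sum_i|x_i|^q$ with $0<q<1$, and the proximal steps are exact.*

*Proof.* Section 4 uses $M$ only on the convex sets $\{x^k+D_kv:\|v\|\le1/2\}$. It uses the bound on $\partial^2_{ii}g$ only within distance $\rho$ of the iterates.

(i) By lower semicontinuity, there are $r,\vartheta>0$ with $F>F(y^0)+\vartheta$ on $\{\|x\|<2r\}$. On $\{\|x\|\ge r\}$, the second and third restricted derivatives of $g$ are bounded. Choose $L$ and $M$ accordingly, and take the tolerances so small that $\rho\le r$ and $n\kappa\delta\le\vartheta$. Every point with $P(x)\le F(y^0)$ then has $\|x\|\ge2r$. By induction on $k$, Lemmas 2 and 3 apply at every iteration.

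(ii) Here $\partial^2_{ii}g\le0$, so Lemma 2 holds, and the nonzero entries of $x^k$ exceed $\tau/250$ in magnitude. When $\tau^2=\alpha\delta$, the second-order necessary condition for the scalar proximal problem gives
$$
\lambda q(1-q)|x_i^k|^{q-2}\le\frac1\alpha+\frac{\delta}{|x_i^k|^2}\le\frac{1+250^2}\alpha .
$$
Thus $|x_i^k|\ge r$ on the support, for a constant $r=r(\lambda,q,\alpha)>0$. Choose $M$ valid where all nonzero entries have magnitude at least $r/2$. Then $\tau^2=\alpha\delta$ holds as soon as $\alpha M\rho\le1$, and Lemma 3 applies. ∎
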